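\documentclass[a4paper,11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{Cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{defi}{Definition}[section]
\newtheorem{Rem}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Lone}[1]{\left\| #1 \right\|_{\mathbb{L}^{1}}}
\newcommand{\Ltwo}[1]{\left\| #1 \right\|_{\mathbb{L}^{2}}}

\title{\textbf{Spectral density estimation for linear models with dependent errors: a short proof of consistency}}
\author{Claude}
\date{Autonomous unpublished manuscript}

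\begin{document}

\maketitle

\begin{abstract}
Caron and Dede proved that, in a linear model whose errors satisfy Hannan's condition, a lag-window estimator computed from the residuals converges to the spectral density in $\mathbb{L}^{1}$, uniformly in the frequency. We give a short and self-contained proof. The square root of Bartlett's estimator is a seminorm, and one triangle inequality replaces the residuals by bounded martingale differences. The proof also gives more: the bandwidth need only satisfy $c_n\to\infty$ and $c_n/n\to0$, and the design is arbitrary.
\end{abstract}

\section{Introduction}

Let the observations follow the linear model
\[Y=X\beta+\epsilon,\]
with a deterministic design $X$ and strictly stationary errors $(\epsilon_j)_{j\in\Z}$.

Hannan \cite{hannan} established the asymptotic normality of the least squares estimator when the martingale projections of the errors are summable. For the designs that Caron and Dede \cite{CD} call regular, the only unknown in the limit law is the value at $0$ of the spectral density $f$ of the errors. The main theorem of \cite{CD}, their Theorem 3.1, shows that $f$ can be estimated from the residuals under the same dependence condition, provided that the bandwidth obeys a restriction involving the tails of $\epsilon_0$. The inference procedures of \cite{caron,slm} rest on this theorem.

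We reprove it here, without that restriction and without conditions on the design. The estimator is a linear combination of two Bartlett estimators, and each of them is the square of a seminorm of the residual vector. For this seminorm, a stationary sequence is small as soon as its spectral density is small at the frequency under study. At that one frequency, we can nearly cancel the spectral density of the errors by subtracting bounded martingale differences. For those, consistency is a direct variance computation.

The closest earlier arguments are of two kinds. Liu and Wu \cite{LW} obtained consistency for bandwidths $o(n)$ by $m$-dependent approximation, for an observed function of i.i.d.\ variables with summable physical dependence measure. This assumption is stronger than Hannan's. Caron and Dede also approximate by sequences of finite memory. Such an approximation leaves correlations at short lags, so they go on to separate short from long lags, split the indices into residue classes, and run a Taylor expansion with an auxiliary convex function. The residuals then require a separate expansion, which uses Hannan's theorem. None of these steps is needed below. Nearer to us in method, Wu \cite[Theorem 1]{wu09} treated a recursive variant of Bartlett's estimator at frequency $0$ by martingale approximation. He assumes that the projections are summable in $\mathbb{L}^{\alpha}$ for some $\alpha>2$, and uses an approximation theorem for partial sums, a decomposition into blocks and Burkholder's inequality. We need only second moments, orthogonality, and the convergence of martingales and reverse martingales in $\mathbb{L}^{2}$.

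Our ingredients are known, and the contribution is the way they are combined. Writing the trapezoidal kernel with two triangular ones is due to Politis and Romano \cite{PR}. The positivity of Bartlett's estimator is classical (see \cite{NW}). Martingale approximation goes back to Gordin \cite{gordin}, and measuring its error by a spectral density is in the spirit of Heyde \cite{heyde}. The variable $M(Z)$ of Lemma~\ref{mean} and its link with the spectral density can be found in Peligrad and Wu \cite[Lemmas 4.1 and 4.2]{PW}. Truncation, and the splitting of a quadratic form into a diagonal part and a martingale, are standard devices (see \cite{LW,WS}).

Section 2 sets out the assumptions and recalls Hannan's theorem. Section 3 states the consistency theorem and its consequence for regular designs, and Section 4 gives two examples. The proofs are in Section 5.

\section{Hannan's condition and regular design}

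\subsection{Notations and assumptions}

The design $X=(x_{i,j})$ is a real $n\times p$ matrix, with $p$ fixed. We write $\hat\beta$ for a least squares estimator and $\hat\epsilon=Y-X\hat\beta$ for the vector of residuals. Whatever the rank of $X$, the vector $\epsilon-\hat\epsilon$ is the orthogonal projection of $(\epsilon_1,\dots,\epsilon_n)$ on the column space of $X$. The Euclidean norm is denoted by $\|\cdot\|_2$, and $x_+=\max(x,0)$.

Let $\mathbb{T}$ be an invertible, bimeasurable, measure-preserving map of a probability space $(\Omega,\F,\mathbb{P})$. Let $\F_0$ be a sub-$\sigma$-algebra with $\F_0\subseteq\mathbb{T}^{-1}\F_0$, and put $\F_j=\mathbb{T}^{-j}\F_0$ and $\F_\infty=\sigma(\bigcup_j\F_j)$. As in \cite{CD}, the $\sigma$-algebra $\F_{-\infty}=\bigcap_j\F_j$ is assumed trivial throughout. The operators
\[P_j=\E(\,\cdot\,|\F_j)-\E(\,\cdot\,|\F_{j-1}),\qquad j\in\Z,\]
are orthogonal projections of $\mathbb{L}^{2}$ with mutually orthogonal ranges. By martingale and reverse martingale convergence, every centered $\F_\infty$-measurable $U\in\mathbb{L}^{2}$ satisfies
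\begin{equation}\label{expansion}
U=\sum_{j\in\Z}P_j(U)\quad\text{in }\mathbb{L}^{2}.
\end{equation}

\begin{defi}[Hannan sequence]
A complex-valued sequence $Z_j=Z_0\circ\mathbb{T}^j$, $j\in\Z$, is a \emph{Hannan sequence} if $Z_0$ is centered, square integrable and $\F_\infty$-measurable, and if
\begin{equation}\label{C1}
\sum_{r\in\Z}\Ltwo{P_0(Z_r)}<\infty. \tag{C1}
\end{equation}
\end{defi}

Hannan sequences form a vector space. The hypothesis of \cite{CD} on the errors, which is also ours, is that $\epsilon$ is a real Hannan sequence. Its covariances $\gamma(k)=\E(\epsilon_k\epsilon_0)$ are then absolutely summable (this is reproved in Lemma~\ref{mean}), so it has the continuous spectral density
\[f(\lambda)=\frac1{2\pi}\sum_{k\in\Z}\gamma(k)e^{ik\lambda}.\]

\subsection{The Central Limit Theorem for regular design}

This subsection serves only for Corollary~\ref{student}. Let $d_j(n)$ be the Euclidean norm of the $j$-th column of $X$, and let $D(n)=\mathrm{diag}(d_1(n),\dots,d_p(n))$. Hannan's conditions on the design are that, for all $j,l$ and all $k\ge0$,
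\begin{gather}
d_j(n)\to\infty, \tag{C2}\\
\max_{1\le i\le n}|x_{i,j}|/d_j(n)\to0, \tag{C3}\\
\rho_{j,l}(k)=\lim_{n\to\infty}\sum_{m=1}^{n-k}\frac{x_{m,j}\,x_{m+k,l}}{d_j(n)d_l(n)}\ \text{ exists}, \tag{C4}\\
R(0)\text{ is positive definite, where }R(k)=[\rho_{j,l}(k)]. \tag{C5}
\end{gather}
With $R(-k)=R(k)^t$, let $F_X$ be the matrix-valued measure such that $R(k)=\int_{-\pi}^{\pi}e^{ik\lambda}F_X(d\lambda)$.

\begin{theo}[Hannan \cite{hannan}; see also {\cite[Theorem 2.1]{CD}}]\label{clt}
If $\epsilon$ is a real Hannan sequence and $X$ satisfies \textup{(C2)--(C5)}, then
\[D(n)(\hat\beta-\beta)\xrightarrow[n\to\infty]{\mathcal L}\mathcal N\Big(0,\ 2\pi R(0)^{-1}\Big(\int_{-\pi}^{\pi}f\,dF_X\Big)R(0)^{-1}\Big).\]
\end{theo}

A design is \emph{regular} \cite{CD} when $R(k)=R(0)$ for all $k$. Then $F_X=R(0)\delta_0$, and the limiting covariance matrix reduces to $2\pi f(0)R(0)^{-1}$.

\section{Estimation of the spectral density}

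Given a real bandwidth $c_n>0$, the estimator of Caron and Dede is
\[f_n^*(\lambda)=\frac1{2\pi}\sum_{|k|<n}K\Big(\frac{k}{c_n}\Big)\hat\gamma_k^*\,e^{ik\lambda},
\qquad
\hat\gamma_k^*=\frac1n\sum_{j=1}^{n-|k|}\hat\epsilon_j\hat\epsilon_{j+|k|}.\]
The kernel $K(x)$ equals $1$ for $|x|\le1$, equals $2-|x|$ for $1\le|x|\le2$, and vanishes elsewhere. Equivalently,
\begin{equation}\label{kernel}
K(x)=2\,(1-|x|/2)_+-(1-|x|)_+ .
\end{equation}

\begin{theo}\label{main}
Let $\epsilon$ be a real Hannan sequence, and suppose that $c_n\to\infty$ and $c_n/n\to0$. Then, for every deterministic design with $p$ columns,
\begin{equation}\label{goal}
\sup_{\lambda\in[-\pi,\pi]}\Lone{f_n^*(\lambda)-f(\lambda)}\xrightarrow[n\to\infty]{}0.
\end{equation}
\end{theo}

\begin{Rem}
Theorem 3.1 of \cite{CD} gives \eqref{goal} for the same errors, assuming (C2)--(C5), $c_n\to\infty$ and
\begin{equation}\label{old}
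c_n\,\E\Big(\epsilon_0^2\Big(1\wedge\frac{c_n}{n}\epsilon_0^2\Big)\Big)\to0.
\end{equation}
The quantity in \eqref{old} is at least $\min(c_n,c_n^2/n)\,\E(\epsilon_0^2(1\wedge\epsilon_0^2))$. Apart from the case $\epsilon_0=0$, where $f_n^*=f=0$, condition \eqref{old} therefore forces $c_n^2/n\to0$. Hence Theorem~\ref{main} contains their theorem.
\end{Rem}

\begin{Rem}
One cannot replace $c_n=o(n)$ by $c_n=O(n)$. If $c_n=n$ and the model has an intercept, then $2\pi f_n^*(0)=n^{-1}(\sum_j\hat\epsilon_j)^2=0$.
\end{Rem}

\begin{Rem}\label{kernels}
The same proof covers every kernel $K(x)=\int_{\mathbb R}e^{ixu}g(u)\,du$ with $g$ real, even, integrable and of integral $1$. The details are in Section~\ref{otherkernels}.
\end{Rem}

Theorems~\ref{clt} and~\ref{main} and Slutsky's lemma give Corollary 3.1 of \cite{CD} for the wider range of bandwidths.

\begin{Cor}\label{student}
In the setting of Theorem~\ref{clt}, suppose that the design is regular, that $f(0)>0$, and that $c_n\to\infty$ and $c_n/n\to0$. Then
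\[\frac{R(0)^{1/2}D(n)(\hat\beta-\beta)}{\sqrt{2\pi f_n^*(0)}}\xrightarrow[n\to\infty]{\mathcal L}\mathcal N(0,I_p).\]
The left side may be given any value on the event $\{f_n^*(0)\le0\}$, whose probability tends to $0$.
\end{Cor}

\section{Examples of error processes}

Many classes of Hannan sequences are described in \cite[Section 4]{CD}. Of the two examples below, the first illustrates the proof and the second the gain in the statement.

\subsection{Linear processes}

Let $\epsilon_j=\sum_r\alpha_r\eta_{j-r}$, where $\sum_r|\alpha_r|<\infty$ and the $\eta_j$ are i.i.d., centered and square integrable. With $\F_j=\sigma(\eta_l,l\le j)$ we have $P_0(\epsilon_r)=\alpha_r\eta_0$, so \eqref{C1} holds. At frequency $\lambda$, the proof compares $\epsilon_j$ with a truncated and recentered version of $\big(\sum_r\alpha_re^{ir\lambda}\big)\eta_j$.

\subsection{Errors with heavy tails}

Let the errors be i.i.d.\ and symmetric, with $\mathbb{P}(\epsilon_0^2>t)=1/(t\log^2t)$ for large $t$. Their variance is finite, and $\E(\epsilon_0^2\ind_{\{\epsilon_0^2>n\}})\ge1/\log n$ for large $n$. Condition \eqref{old} thus requires $c_n=o(\log n)$, whereas Theorem~\ref{main} allows any $c_n=o(n)$ tending to infinity.

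\section{Proofs}

\subsection{Theorem~\ref{main}}

It suffices to show that $f_n^*(\lambda_n)\to f(\lambda)$ in $\mathbb{L}^{1}$ whenever $\lambda_n\to\lambda$. Indeed, if \eqref{goal} failed, compactness would give a convergent sequence $(\lambda_n)$ for which $\Lone{f_n^*(\lambda_n)-f(\lambda_n)}$ does not tend to $0$, and $f$ is continuous.

Fix $\lambda_n\to\lambda$, and put
\[a_n(k)=\Big(1-\frac{|k|}{c_n}\Big)_+e^{ik\lambda_n},
\qquad s_n=\sum_{|k|<n}|a_n(k)|\le2c_n+1=o(n).\]
For $z\in\mathbb{C}^n$, define $N_n(z)\ge0$ by
\begin{equation}\label{seminorm}
N_n(z)^2=\frac1n\sum_{j,l=1}^na_n(j-l)\,z_j\overline{z_l}
=\frac1{nc_n}\int_{\mathbb R}\Big|\sum_{j=1}^nz_je^{ij\lambda_n}\ind_{[j,j+c_n]}(t)\Big|^2dt.
\end{equation}
The two expressions agree because $[j,j+c_n]\cap[l,l+c_n]$ has length $(c_n-|j-l|)_+$. The second one shows that $N_n$ is a seminorm. For a sequence $Z$, we write $N_n(Z)$ for $N_n(Z_1,\dots,Z_n)$.

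\begin{prop}\label{bartlett}
With the hypotheses of Theorem~\ref{main}, $N_n(\hat\epsilon)\to\sqrt{2\pi f(\lambda)}$ in $\mathbb{L}^{2}$.
\end{prop}

Granting this, $N_n(\hat\epsilon)^2\to2\pi f(\lambda)$ in $\mathbb{L}^{1}$ by the Cauchy--Schwarz inequality. The same holds for the seminorm $N_n'$ built with the bandwidth $2c_n$. By \eqref{kernel},
\[2\pi f_n^*(\lambda_n)=2N_n'(\hat\epsilon)^2-N_n(\hat\epsilon)^2\longrightarrow2\pi f(\lambda)\quad\text{in }\mathbb{L}^{1},\]
and the theorem follows. \qed

\subsubsection{Proposition~\ref{bartlett}}

We evaluate $N_n$ on a Hannan sequence, on bounded martingale differences, and on $\epsilon-\hat\epsilon$.

\begin{lem}\label{mean}
Let $Z$ be a Hannan sequence. Put $\gamma_Z(k)=\E(Z_k\overline{Z_0})$ and $M(Z)=\sum_{r\in\Z}e^{ir\lambda}P_0(Z_r)$. Then $\sum_k|\gamma_Z(k)|<\infty$, and
\[\lim_{n\to\infty}\E\big(N_n(Z)^2\big)=\sum_{k\in\Z}\gamma_Z(k)e^{ik\lambda}=\Ltwo{M(Z)}^2.\]
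\end{lem}

\begin{lem}\label{bounded}
Let $\xi_j=\xi_0\circ\mathbb{T}^j$, where $\xi_0$ is a bounded complex random variable with $P_0(\xi_0)=\xi_0$. Then $N_n(\xi)\to\Ltwo{\xi_0}$ in $\mathbb{L}^{2}$.
\end{lem}

\begin{lem}\label{residuals}
We have $\E\big(N_n(\epsilon-\hat\epsilon)^2\big)\le\dfrac{p\,s_n}{n}\displaystyle\sum_{k\in\Z}|\gamma(k)|$, which tends to $0$.
\end{lem}

\begin{proof}[Proof of Proposition~\ref{bartlett}]
Let $M=M(\epsilon)$. Then $P_0(M)=M$, and $\Ltwo{M}^2=2\pi f(\lambda)$ by Lemma~\ref{mean}. For $b>0$, put
\[\xi_0=P_0\big(M\ind_{\{|M|\le b\}}\big),\qquad\xi_j=\xi_0\circ\mathbb{T}^j.\]
We have $|\xi_0|\le2b$, $P_0(\xi_0)=\xi_0$, and $P_0(\xi_r)=0$ for $r\ne0$. Hence $\epsilon-\xi$ is a Hannan sequence, and
\[M(\epsilon-\xi)=M-\xi_0=P_0\big(M\ind_{\{|M|>b\}}\big).\]
Since $N_n$ is a seminorm,
\[\big|N_n(\hat\epsilon)-\Ltwo{M}\big|
\le N_n(\epsilon-\hat\epsilon)+N_n(\epsilon-\xi)+\big|N_n(\xi)-\Ltwo{\xi_0}\big|+\Ltwo{M-\xi_0}.\]
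The first and third terms on the right tend to $0$ in $\mathbb{L}^{2}$, by Lemmas~\ref{residuals} and~\ref{bounded}. The $\mathbb{L}^{2}$ norm of the second tends to $\Ltwo{M-\xi_0}$, by Lemma~\ref{mean}. Therefore
\[\limsup_{n\to\infty}\Ltwo{N_n(\hat\epsilon)-\sqrt{2\pi f(\lambda)}}
\le2\Ltwo{M-\xi_0}\le2\Ltwo{M\ind_{\{|M|>b\}}},\]
and the last quantity tends to $0$ as $b\to\infty$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{mean}]
Expand $Z_k$ and $Z_0$ by \eqref{expansion}. Orthogonality and the relation $P_{-r}(Z_k)=P_0(Z_{k+r})\circ\mathbb{T}^{-r}$ give
\[\gamma_Z(k)=\sum_{r\in\Z}\E\Big(P_0(Z_{k+r})\overline{P_0(Z_r)}\Big).\]
By the Cauchy--Schwarz inequality and \eqref{C1}, these terms are absolutely summable over $(k,r)\in\Z^2$. So $\gamma_Z$ is absolutely summable. Multiplying by $e^{ik\lambda}=e^{i(k+r)\lambda}\,\overline{e^{ir\lambda}}$ and summing over $k$ gives the second equality. The first follows by dominated convergence from
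\[\E\big(N_n(Z)^2\big)=\sum_{|k|<n}\Big(1-\frac{|k|}n\Big)a_n(k)\gamma_Z(k),\]
because $|a_n(k)|\le1$ and $a_n(k)\to e^{ik\lambda}$ for each $k$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{bounded}]
Let $|\xi_0|\le B$. Put $W_j=|\xi_j|^2-\E|\xi_0|^2$ and $V_j=\sum_{l=1}^{j-1}a_n(j-l)\overline{\xi_l}$. As $a_n(0)=1$ and $a_n(-k)=\overline{a_n(k)}$,
\begin{equation}\label{split}
N_n(\xi)^2-\Ltwo{\xi_0}^2=\frac1n\sum_{j=1}^nW_j+\frac2n\,\mathrm{Re}\sum_{j=1}^n\xi_jV_j.
\end{equation}
The sequence $(W_j)$ is stationary, centered and adapted, and $\F_{-\infty}$ is trivial. By reverse martingale convergence,
\[|\E(W_0W_{-k})|\le\Ltwo{W_0}\Ltwo{\E(W_0|\F_{-k})}\xrightarrow[k\to\infty]{}0,\]
so that $\E(n^{-1}\sum_jW_j)^2\le2n^{-1}\sum_{k=0}^{n-1}|\E(W_0W_{-k})|\to0$.

The $\xi_l$ are orthogonal, so $\E|V_j|^2\le B^2s_n$. Since $V_j$ is $\F_{j-1}$-measurable, the products $\xi_jV_j$ are martingale differences, and
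\[\E\Big|\frac1n\sum_{j=1}^n\xi_jV_j\Big|^2=\frac1{n^2}\sum_{j=1}^n\E|\xi_jV_j|^2\le\frac{B^4s_n}{n}\longrightarrow0.\]
Thus \eqref{split} tends to $0$ in $\mathbb{L}^{2}$, hence in $\mathbb{L}^{1}$. We conclude with the inequality $(x-y)^2\le|x^2-y^2|$, valid for $x,y\ge0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{residuals}]
The inequality $2|z_jz_l|\le|z_j|^2+|z_l|^2$ gives $N_n(z)^2\le(s_n/n)\|z\|_2^2$. For a unit vector $v\in\mathbb{R}^n$, it also gives
\[\E\big(\langle v,\epsilon\rangle^2\big)=\sum_{j,l=1}^n\gamma(j-l)v_jv_l\le\sum_{k\in\Z}|\gamma(k)|.\]
Finally, $\|\epsilon-\hat\epsilon\|_2^2$ is the sum of $\langle v,\epsilon\rangle^2$ over an orthonormal basis of the column space of $X$. This basis is deterministic and has at most $p$ elements, which proves the bound.
\end{proof}

\subsection{Remark~\ref{kernels}}\label{otherkernels}

Split $g$ into its positive and negative parts. This writes $K$ as a linear combination, with coefficients of sum $1$, of at most two kernels $w(x)=\int e^{ixu}h(u)\,du$, where $h$ is an even probability density. For such a kernel, take $a_n(k)=w(k/c_n)e^{ik\lambda_n}$. Formula \eqref{seminorm} becomes
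\[N_n(z)^2=\frac1n\sum_{j,l=1}^na_n(j-l)\,z_j\overline{z_l}
=\frac1n\int_{\mathbb R}\Big|\sum_{j=1}^nz_je^{ij(\lambda_n+u/c_n)}\Big|^2h(u)\,du,\]
so $N_n$ is again a seminorm. The three lemmas used only the properties
\[a_n(0)=1,\quad a_n(-k)=\overline{a_n(k)},\quad|a_n(k)|\le1,\quad a_n(k)\to e^{ik\lambda},\quad s_n=o(n).\]
The first four are immediate. For the last, $s_n\le2Ac_n+1+2n\sup_{|x|>A}|w(x)|$ for every $A>0$, and $w$ vanishes at infinity by the Riemann--Lebesgue lemma. Hence \eqref{goal} holds for $w$, and by linearity for $K$. \qed

\end{document}
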